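# On the intersection of the independent set and dominating set polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask when the independent dominating set polytope of a graph is the intersection of its independent set polytope and its dominating set polytope. This fails for every cycle on at least eight nodes. We show that it holds for every chordal graph, although the associated optimization problem is NP-hard on these graphs. More generally, let $U$ be a node set of an arbitrary graph, and consider requirements of the form "some node of $C$ is dominated", where $C\subseteq U$ is connected. We prove that the intersection property holds for every family of such requirements if and only if no odd hole contains two nodes of $U$ and no even hole meets $U$. For chordal graphs we deduce an integral min–max formula, a polynomial reduction of weighted independent domination to weighted domination on the same graph, and a criterion for partitioning the nodes into independent dominating sets. We also show that chordal graphs form the largest class that has the intersection property and is closed under attaching pendant nodes.

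## 1. Introduction

Let $G=(V,E)$ be a graph. For $u\in V$, write $N(u)$ for the set formed by $u$ and its neighbors. A node set is *dominating* if it meets $N(u)$ for every $u\in V$, and *independent* if its nodes are pairwise nonadjacent. For given node weights, the *minimum weight independent dominating set problem* (MWIDSP) asks for a lightest set with both properties.

A *hole* is a chordless cycle on at least four nodes, and a graph without holes is *chordal*. On chordal graphs, the cardinality version of the MWIDSP is polynomial [11]. The weighted version is NP-hard on these graphs [7], even under further restrictions [16], and polynomial on strongly chordal graphs [12].

Let $x^S$ be the incidence vector of a set $S\subseteq V$. We write $P_I(G)$, $P_D(G)$ and $P_{ID}(G)$ for the convex hulls of the incidence vectors of the independent sets, the dominating sets and the independent dominating sets, respectively. The last polytope is contained in the other two. In this paper, we ask when

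$$P_{ID}(G)=P_I(G)\cap P_D(G). \tag{1}$$

The question is suggested by the description of $P_{ID}(C_n)$ that Mahjoub and Mailfert [18] obtained for the cycle $C_n$ on the nodes $1,\dots,n$. Each of $P_I(G)$ and $P_D(G)$ can be described by inequalities whose nonzero coefficients have a single sign. The description in [18], however, uses inequalities of Contenza [9] in which both signs occur. For $C_8$, one of them is

$$x(1)+x(2)-x(4)-x(5)-x(6)-x(7)\ge -1. \tag{2}$$

The set $A=\{2,\dots,8\}$ splits into the independent sets $\{2,4,6,8\}$ and $\{3,5,7\}$, and also into the dominating sets $\{2,5,7\}$ and $\{3,4,6,8\}$. So $\frac12x^A$ lies in $P_I(C_8)\cap P_D(C_8)$, and yet it violates (2). Thus (2) expresses an interaction between independence and domination, and one would like to know what causes such interactions.

We show that they cannot occur without holes. For a chordal graph, $P_{ID}(G)$ is obtained from $P_D(G)$ by adding the *clique inequalities*

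$$x(K)\le 1\qquad\text{for all maximal cliques }K. \tag{3}$$

There are at most $|V|$ of these, so the whole difficulty of $P_{ID}(G)$ lies in $P_D(G)$. This is the case $U=V$ of our main result, which concerns an arbitrary graph with domination requirements on connected subsets of a node set $U$. It characterizes, in terms of the holes that meet $U$, the sets $U$ for which the analogue of (1) holds for every family of such requirements.

To our knowledge, identity (1) has not been studied before. For strongly chordal graphs it follows from Farber's description of $P_{ID}(G)$ by (3), nonnegativity and the inequalities $x(N(u))\ge 1$ [12]. Unless P = NP, no such system of polynomial size can be produced efficiently for all chordal graphs. Accordingly, our proof uses no description of $P_D(G)$. Work on that polytope can be found in [2,5,6]. The statements of our results are modeled on Edmonds' theorem on the intersection of two matroid polytopes [10] and on Frank's weight splitting theorem [13].

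Related work also exists on partitions of $V$ into independent dominating sets, known as *fall colorings*. A strongly chordal graph [17] or a split graph [19] has a fall coloring exactly when its chromatic number exceeds its minimum degree by one. Silva [21] showed that this criterion fails for chordal graphs, where the existence problem is NP-complete; see [1] for a recent account. We show that a chordal graph has a fall coloring exactly when its domatic number equals its clique number.

Section 2 states the main result and establishes four lemmas on colorings and chordal graphs. The main result is proved in Section 3. Section 4 gives the min–max formula for chordal graphs and algorithmic consequences. Section 5 deals with pendant nodes and with cycles.

We end this section with notation and known facts. Graphs are finite and simple. We write $x(S)=\sum_{v\in S}x(v)$ and $N(S)=\bigcup_{v\in S}N(v)$. A node set is *connected* if it is nonempty and induces a connected subgraph. We use the following properties of chordal graphs.

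**(F1)** [14] A chordal graph $H$ has a *tree representation*. This is a tree $T$ with a nonempty subtree $T_v$ for each node $v$, such that distinct nodes are adjacent exactly when their subtrees meet. The *bag* of a vertex $r$ of $T$ is the clique $B_r=\{v: r\in T_v\}$. For a subtree $R$, let $V_R=\bigcup_{r\in R}B_r$. Pairwise intersecting subtrees have a common vertex. Hence every clique lies in a bag, and the subtrees $T_v\cap R$ represent $H[V_R]$.

**(F2)** (See [20].) Every nonempty chordal graph has a *simplicial* node, that is, a node $v$ such that $N(v)$ is a clique.

**(F3)** [20] If $H_1$ is a proper spanning subgraph of $H_2$ and both are chordal, then some edge of $E(H_2)\setminus E(H_1)$ can be deleted from $H_2$ without destroying chordality. By repeating this, we see that some edge of $E(H_2)\setminus E(H_1)$ can be added to $H_1$ without destroying chordality.

**(F4)** [8] If $G$ is perfect, and in particular if it is chordal, then $P_I(G)$ is described by (3) and nonnegativity.

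## 2. The intersection property

### 2.1. Description

We say that a node set $D$ *touches* a node set $C$ if $D\cap N(C)\neq\emptyset$, that is, if $D$ dominates some node of $C$. For a family $\mathcal C$ of node sets, let $P_D(G,\mathcal C)$ be the convex hull of the incidence vectors of the sets that touch every member of $\mathcal C$. Define $P_{ID}(G,\mathcal C)$ in the same way, using independent sets only.

Let $U\subseteq V$. A hole is *bad* for $U$ if it contains at least two nodes of $U$, or if it is even and contains a node of $U$. We call $U$ *admissible* if no hole is bad for it. Our main result is the following.

**Theorem 2.1.** *For a graph $G=(V,E)$ and a set $U\subseteq V$, the following are equivalent.*

(a) *$U$ is admissible.*

(b) *Let $D_1,\dots,D_k$ be any node sets such that $\sum_i x^{D_i}$ is a sum of $k$ incidence vectors of independent sets. Then there are independent sets $S_1,\dots,S_k$ with $\sum_i x^{S_i}=\sum_i x^{D_i}$ such that every connected set $C\subseteq U$ is touched by at least as many of the $S_i$ as of the $D_i$.*

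(c) *$P_{ID}(G,\mathcal C)=P_I(G)\cap P_D(G,\mathcal C)$ for every family $\mathcal C$ of connected subsets of $U$.*

The sets in (b) may be empty or repeated. The theorem is proved in Section 3. We first draw two consequences.

Call $U$ a *test set* if for every $v\in V$ there is $u\in U$ with $N(u)\subseteq N(v)$. In that case a set is dominating as soon as it touches each singleton of $U$. The set $V$ is always a test set, and it is admissible exactly when $G$ is chordal. So (c) and (F4) give the following.

**Corollary 2.2.** *Every graph with an admissible test set satisfies (1). In particular, if $G$ is chordal, then*

$$P_{ID}(G)=\{x\in P_D(G): x(K)\le 1\text{ for all maximal cliques }K\}.$$

The *domatic number* of $G$ is the largest number of dominating sets into which $V$ can be partitioned.

**Corollary 2.3.** *If $G$ has an admissible test set, then $V$ can be partitioned into $k$ independent dominating sets if and only if it can be partitioned into $k$ independent sets and also into $k$ dominating sets. In particular, a chordal graph has a fall coloring if and only if its domatic number equals its clique number.*

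**Proof.** For the first statement, apply (b) to the partition into dominating sets. For the second, recall that the chromatic number of a chordal graph equals its clique number. By (F2), the domatic number is at most the clique number. □

### 2.2. Structural properties

In this subsection we fix an integer $k\ge1$ and consider graphs whose node set is partitioned into two sets $X$ and $W$. The nodes of $W$ are called *targets*. A *coloring* is any map $c:X\to\{1,\dots,k\}$, so targets carry no color. A *conflict* is an edge whose two ends have the same color, and a coloring without conflicts is *proper*.

Let $c\langle A\rangle$ be the set of colors occurring on $A\cap X$. A target $t$ *sees* the colors in $c\langle N(t)\rangle$. We write $c\succeq d$ if every target sees at least as many colors under $c$ as under $d$.

The first two lemmas concern a chordal graph $H$ in which every clique has at most $k$ nodes in $X$. We fix a tree representation of $H$. The first lemma frees one color along a subtree, and the second uses that color to remove conflicts. For a subtree $R$, put

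$$\Lambda_R(c,t)=\begin{cases}c\langle N(t)\rangle\cup\{2\}&\text{if }t\in V_R,\\ c\langle N(t)\rangle&\text{otherwise.}\end{cases}$$

**Lemma 2.4.** *Let $d$ be a coloring of $H$, and let $R$ be a subtree each of whose bags contains at least two nodes of color $1$. Then there is a coloring $d'$, with the same conflicts and the same nodes of color $1$ as $d$, such that $2\notin d'\langle V_R\rangle$ and*

$$|\Lambda_R(d',t)|\ge |d\langle N(t)\rangle|\qquad\text{for every target }t.$$

**Proof.** Each bag of $R$ has at most $k$ colored nodes, two of which have color $1$. So as long as the nodes of color $1$ are left unchanged, each bag of $R$ misses some color other than $1$.

We use induction on $|R|$. If $R=\{r\}$, choose a color $j$ missing from $B_r$ and exchange $2$ and $j$ everywhere.

Otherwise, let $r$ be a leaf of $R$, with neighbor $r'$ in $R$. Let $d''$ be the coloring obtained for $R'=R-r$. If $2\notin d''\langle B_r\rangle$, take $d'=d''$. If not, choose $j\notin d''\langle B_r\rangle$, so that $j\neq 1,2$. Neither $2$ nor $j$ occurs on $Q=B_r\cap B_{r'}$.

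Let $Y$ consist of the nodes whose subtrees lie in the component of $T-rr'$ that contains $r$. Then

$$Y\cap V_{R'}=\emptyset,\qquad B_r\subseteq Y\cup Q,\qquad N(Y)\subseteq Y\cup Q.$$

Obtain $d'$ from $d''$ by exchanging $2$ and $j$ on $Y$. This permutes the colors on $Y\cup Q$, so the conflicts do not change. Color $2$ is now absent from $V_R$, and color $j$ occurs in $B_r$.

It remains to check that $|\Lambda_R(d',t)|\ge|\Lambda_{R'}(d'',t)|$ for every target $t$.

- If $t\in Q$, then $B_r\subseteq N(t)$. So $\Lambda_R(d',t)$ contains both $2$ and $j$, and the other colors are unaffected.
- If $t\in Y$, then $t\notin V_{R'}$, and the colors on $N(t)$ have only been permuted.
- If $t\notin Y\cup Q$, then no color on $N(t)$ has changed. □

**Lemma 2.5.** *Let $H$ be a chordal graph in which every clique has at most $k$ nodes in $X$. For every coloring $d$ of $H$, there is a proper coloring $c\succeq d$.*

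**Proof.** Suppose that $d$ has a conflict, say in color $1$. It suffices to find $c\succeq d$ with fewer conflicts.

In the subgraph induced by the nodes of color $1$, take a component containing an edge, and let $v$ be a simplicial node of that component. Let $R$ be the set of vertices of $T$ whose bags contain $v$ and another node of color $1$. It is the union of the subtrees $T_u\cap T_v$ over the neighbors $u$ of $v$ of color $1$. These neighbors form a clique with $v$, so the subtrees have a common vertex. Hence $R$ is a subtree. Let $d'$ be given by Lemma 2.4.

Let $Y$ consist of $v$ and of all components $Z$ of $H-V_R$ with $v\in N(Z)$. Obtain $c$ from $d'$ by exchanging $1$ and $2$ on $Y$.

**Claim 1.** *For every component $Z$ of $H-V_R$, the colorings $c$ and $d'$ agree on $N(Z)$ up to a permutation of the colors.*

**Proof.** If $v\notin N(Z)$, then $N(Z)\cap Y=\emptyset$ and nothing changes. Suppose that $v\in N(Z)$. The subtrees of the nodes of $Z$ lie in a single component of $T-R$. This component is joined to $R$ by one edge $rr'$, where $r\in R$ and $r'\notin R$. Every node of $N(Z)\setminus Z$ belongs to $V_R$, and hence also to $B_{r'}$. In particular $v\in B_{r'}$. As $r'\notin R$, no other node of $N(Z)\setminus Z$ has color $1$ under $d'$. None has color $2$, by Lemma 2.4. So the exchange applies to all nodes of colors $1$ and $2$ in $N(Z)$. ♦

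By Claim 1, the conflicts with an end outside $V_R$ are unchanged. Within $V_R$, only $v$ changes color, and it becomes the only node of color $2$. So the number of conflicts decreases.

Again by Claim 1, a target $t\notin V_R$ sees $|\Lambda_R(d',t)|$ colors under $c$. A target $t\in V_R$ lies in a bag of $R$, and that bag now contains both colors $1$ and $2$. So $t$ sees every color of $\Lambda_R(d',t)$. Thus $c\succeq d$. □

We now allow holes. A *completion* of $G$ is a chordal graph obtained from $G$ by adding edges with both ends in $X$. A target has the same neighbors in $G$ and in any completion. The next proof turns separators into cliques, as in the triangulation procedure of Berry et al. [4].

**Lemma 2.6.** *If no hole of $G$ contains two targets, then $G$ has a completion.*

**Proof.** Among the graphs obtained from $G$ by adding edges within $X$, let $H$ be edge-maximal subject to having no hole with two targets. Suppose that $H$ has a hole. Choose a hole $\Gamma_0$ and a node $t$ on it, with $t$ a target if possible. Neighborhoods are taken in $H$.

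Let $Z$ be the component of $H-N(t)$ that contains the path $\Gamma_0-N(t)$, and let $Q=N(Z)\setminus Z$. Then $Q\subseteq N(t)\setminus\{t\}$. The set $Q$ is not a clique, since it contains both neighbors of $t$ on $\Gamma_0$.

For nonadjacent $a,b\in Q$, let $P_{ab}$ be a shortest path between them with inner nodes in $Z$. Together with $t$ it forms a hole. Hence $a,b\in X$: this follows from the choice of $H$ if $t$ is a target, and from the choice of $t$ otherwise.

Let $H'$ be obtained by making $Q$ a clique, and let $\Gamma$ be a hole of $H'$ that uses a new edge $ab$. Then $\Gamma$ meets $Q$ only in $a$ and $b$. Its other nodes form a path in $H-Q$. As $Z$ is a component of $H-Q$, this path lies in $Z$ or is disjoint from $Z$. Replace the edge $ab$ by the path $a,t,b$ in the first case, and by $P_{ab}$ in the second. We obtain a hole of $H$ containing all nodes of $\Gamma$. Therefore $H'$ has no hole with two targets, contrary to the maximality of $H$. □

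A completion may have cliques too large to be colored properly. The next lemma deals with this, and it is where the parity of holes matters. As in Berge's coloring argument for balanced hypergraphs [3], we improve two color classes at a time.

**Lemma 2.7.** *Let $W$ be admissible in $G$, and let $H$ be a completion of $G$. Among the proper colorings of $G$, let $c$ maximize $\sum_{t\in W}|c\langle N(t)\rangle|$. Then, for each target $t$, either $t$ sees all $k$ colors, or no two nodes of $N(t)\cap X$ that are adjacent in $H$ have the same color.*

**Proof.** Suppose that $t$ does not see color $1$, and that two nodes of color $2$ in $N(t)$ are adjacent in $H$. Let $F$ be the subgraph of $G$ induced by the nodes of colors $1$ and $2$. Let $W_0$ be the set of targets that do not have two differently colored neighbors in the same component of $F$. Then $t\in W_0$.

Each $s\in W_0$ has at most one neighbor in each component of $F$. Otherwise, take a shortest path in $F$ between two neighbors of $s$. Its ends have the same color, so its length is even, and it forms an even hole with $s$.

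Let $G_0=G[V(F)\cup W_0]$. A hole of $G_0$ through a target would contain exactly one target, and that target would have two neighbors in one component of $F$. Hence no hole of $G_0$ contains a target.

Let $G_1$ be the subgraph of $G_0$ induced by $t$ and its neighbors. Its nodes in $X$ all have color $2$, so they are independent. It follows that $G_1$ is chordal. By assumption, it is a proper subgraph of the chordal graph $H[V(G_1)]$. By (F3), there are nonadjacent nodes $a,b$ of $G_1$, both in $X$, such that $G_1+ab$ is chordal. Being neighbors of $t$, they lie in different components of $F$.

Every induced path $P$ between $a$ and $b$ in $G_0$ has length two. This is clear if $P$ contains $t$. If it does not, then $P$ lies in $G_1$, since otherwise a subpath of $P$ would form a hole with $t$. The assertion then follows from the chordality of $G_1+ab$.

Consequently, the set $Q$ of common neighbors of $a$ and $b$ in $G_0$ separates $a$ from $b$ in $G_0$. Moreover $t\in Q\subseteq W_0$. Let $Y$ be the component of $G_0-Q$ containing $a$. Then $Y\cap X$ is a union of components of $F$, so exchanging $1$ and $2$ on $Y$ gives a proper coloring. After this exchange:

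- every target in $Q$ sees both $1$ and $2$, on $a$ and $b$;
- every target in $W_0\setminus Q$ sees as many colors as before, since either all or none of its neighbors in $F$ were recolored;
- every target outside $W_0$ still sees both $1$ and $2$ within one component of $F$.

No target sees fewer colors and $t$ sees more, a contradiction. □

## 3. Proof of Theorem 2.1

We keep the terminology of Section 2.2 and first combine its lemmas.

**Lemma 3.1.** *Suppose that $W$ is admissible in $G$ and that $G$ has a proper coloring. Then for every coloring $d$ there is a proper coloring $c\succeq d$.*

**Proof.** By Lemma 2.6, $G$ has a completion $H$. Fix a tree representation of $H$. Call a bag *heavy* if it has more than $k$ nodes in $X$, and call a target *light* if it lies in no heavy bag. Let $L$ be the set of vertices of $T$ whose bags contain a light target. No bag of $L$ is heavy.

The components of $T[L]$ and of $T-L$ will be called *pieces*. For an edge $e=rr'$ of $T$ between two pieces, let $Q_e=B_r\cap B_{r'}\cap X$. One end of $e$ is in $L$, so $|Q_e|\le k$. For each piece $R$, we construct a proper coloring $c_R$ of $G[V_R]$ that is injective on $Q_e$ for every edge $e$ leaving $R$.

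**Case 1.** $R\subseteq L$.

Every clique of $H[V_R]$ lies in a bag of $R$, and so has at most $k$ nodes in $X$. Apply Lemma 2.5 to $H[V_R]$ and the restriction of $d$. The resulting coloring $c_R$ is proper in $H[V_R]$, and hence injective on each $Q_e$. A light target $t$ with $T_t\subseteq R$ satisfies $N(t)\subseteq V_R$. So it sees at least as many colors under $c_R$ as it sees in $G$ under $d$.

**Case 2.** $R\cap L=\emptyset$.

For each edge $e=rr'$ with $r\in R$ and $r'\notin R$, choose a light target $t_e\in B_{r'}$. Its subtree contains $r'$ and avoids $R$. So its neighbors in $V_R\cap X$ are exactly the nodes of $Q_e$.

Let $V'$ consist of $V_R$ and the targets $t_e$. The set $W\cap V'$ is admissible in $G[V']$, and $H[V']$ is a completion of $G[V']$. Choose a proper coloring $c_R$ of $G[V']$ as in Lemma 2.7. Since $Q_e$ is a clique of $H$ with at most $k$ nodes, either alternative of that lemma for $t_e$ shows that $c_R$ is injective on $Q_e$. For a target in a heavy bag of $R$, the second alternative is impossible. Such a target therefore sees all $k$ colors within $V_R$.

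Now order the pieces so that each piece $R$ after the first is joined to the union of the earlier ones by exactly one edge $e$ of $T$. The nodes of $X$ that $V_R$ shares with the earlier pieces are those of $Q_e$. The colorings on both sides of $e$ are injective on $Q_e$. So we may permute the colors of $c_R$ to make it agree with the coloring already built.

We end with a coloring $c$ of $G$. It is proper, because every edge lies in a bag. Every light target was treated in Case 1 for some piece, and every other target was treated in Case 2 for some piece. Hence $c\succeq d$. □

We return to the graph $G=(V,E)$ and the set $U$ of Theorem 2.1. In the next proof, a node used by several sets is replaced by pairwise adjacent copies, which is the twin operation of [18].

**Lemma 3.2.** *(a) implies (b).*

**Proof.** Let $X=\{(v,i): v\in D_i\}$, and let $W$ contain a new node $t_C$ for each connected set $C\subseteq U$. Put $\sigma(v,i)=\{v\}$ and $\sigma(t_C)=C$. Let $G^*$ be the graph on $X\cup W$ in which distinct nodes $p,q$ are adjacent when $\sigma(p)$ touches $\sigma(q)$.

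**Claim 2.** *$W$ is admissible in $G^*$.*

**Proof.** Otherwise, choose a hole $\Gamma$ that is bad for $W$ and has as few nodes $t_C$ with $|C|\ge2$ as possible. Note that no two nodes $p,q$ of a hole satisfy $N(p)\subseteq N(q)$.

Suppose that $\Gamma$ contains a node $t_C$ with $|C|\ge 2$, and let $p,q$ be its neighbors on $\Gamma$. The set $A=\{t_{\{u\}}:u\in C\}$ is connected in $G^*$, and $N(A)\subseteq N(t_C)$. So $A$ is disjoint from $\Gamma$ and has no neighbor on $\Gamma$ other than $p,t_C,q$. Both $p$ and $q$ have a neighbor in $A$.

Replace $p,t_C,q$ by a shortest path from $p$ to $q$ with inner nodes in $A$. This gives a hole. If the path has one inner node, the length of the hole and its number of targets are unchanged. If not, the new hole has at least two targets. In both cases it is bad, contrary to the choice of $\Gamma$.

Thus $\sigma$ maps the nodes of $\Gamma$ to singletons. These are distinct, since nodes with the same image have the same neighborhood. They form a hole of $G$ of the same length, in which the targets of $\Gamma$ correspond to nodes of $U$. This hole is bad for $U$, a contradiction. ♦

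The hypothesis of (b) says that $G^*$ has a proper coloring with $k$ colors. Apply Lemma 3.1 to the coloring $d(v,i)=i$, and let $c\succeq d$ be proper. Put

$$S_j=\{v\in V: c(v,i)=j\text{ for some }i\},\qquad j=1,\dots,k.$$

These sets are independent. The copies of a node receive distinct colors, so $\sum_j x^{S_j}=\sum_i x^{D_i}$. Finally, $t_C$ sees color $i$ under $d$ exactly when $D_i$ touches $C$, and it sees color $j$ under $c$ exactly when $S_j$ touches $C$. □

**Lemma 3.3.** *(b) implies (c).*

**Proof.** One inclusion is clear. For the other, let $x$ be an extreme point of $P_I(G)\cap P_D(G,\mathcal C)$. It is rational. So for some $k\ge 1$, the vector $kx$ is a sum of $k$ incidence vectors of independent sets, and also a sum of $k$ incidence vectors of sets touching every member of $\mathcal C$. By (b), it is a sum of $k$ incidence vectors of sets with both properties. □

For the last implication we use a parity argument.

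**Lemma 3.4.** *Let $\Gamma$ be a hole of $G$, and suppose that one of the following holds.*

(i) *$\Gamma$ is even and $\mathcal C=\{\{t\}\}$, where $t$ is a node of $\Gamma$.*

(ii) *$\Gamma$ is odd and $\mathcal C=\{\{t\},\{t'\}\}$, where $t,t'$ are distinct nonadjacent nodes of $\Gamma$.*

(iii) *$\Gamma$ is odd and $\mathcal C=\{\{t,t'\}\}$, where $t,t'$ are adjacent nodes of $\Gamma$.*

*Let $A$ be the set of nodes of $\Gamma$ that lie in no member of $\mathcal C$. Then $\frac12x^A$ belongs to $P_I(G)\cap P_D(G,\mathcal C)$ but not to $P_{ID}(G,\mathcal C)$.*

**Proof.** List $A$ in cyclic order as $v_1,\dots,v_m$. Then $m$ is odd and $m\ge3$. Each pair $\{v_i,v_{i+1}\}$, with indices modulo $m$, is either an edge or the set $N(C)\cap A$ for some $C\in\mathcal C$. Every member of $\mathcal C$ gives one such pair. As $|\mathcal C|\le2$, we may assume that $v_mv_1$ is an edge.

The graph $G[A]$ is a disjoint union of paths, so $\frac12x^A\in P_I(G)$. The nodes of odd index form a set touching every member of $\mathcal C$, and so do the nodes of even index. Hence $\frac12x^A\in P_D(G,\mathcal C)$.

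Suppose that $\frac12x^A$ is a convex combination of incidence vectors of independent sets touching every member of $\mathcal C$. Let $S$ be a set with a positive coefficient, so that $S\subseteq A$. The inequalities $x(v_i)+x(v_{i+1})\le1$ for the edges, and $x(N(C))\ge1$ for $C\in\mathcal C$, are valid for $P_{ID}(G,\mathcal C)$ and tight at $\frac12x^A$. So they are tight at $x^S$, and $S$ contains exactly one node of each of the $m$ pairs. This gives $2|S|=m$, which is impossible. □

If some hole is bad for $U$, then Lemma 3.4 applies to a family of connected subsets of $U$. Thus (c) implies (a), and Theorem 2.1 is proved.

## 4. Weight splitting and algorithmic consequences

In this section $G$ is chordal, with maximal cliques $K_1,\dots,K_m$. Corollary 2.2 and linear programming duality show that the independence constraints can be replaced by prices on the cliques. We show that for integer weights the prices can be taken integer.

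**Theorem 4.1.** *Let $G$ be chordal and $w\in\mathbb Z^V$. The minimum weight of an independent dominating set of $G$ equals*

$$\max_{z\in\mathbb Z^m_+}\ \min_{D\text{ dominating}}\Big(w(D)+\sum_{j=1}^m z_j\,(|D\cap K_j|-1)\Big). \tag{4}$$

**Proof.** Let $\mu$ be the minimum weight, attained by the set $S_0$. Put

$$\ell_z(x)=wx+\sum_j z_j\,(x(K_j)-1).$$

For $z\ge0$ we have $\ell_z(x^{S_0})\le\mu$, so (4) is at most $\mu$. Let $J$ be the set of indices $j$ such that some independent dominating set misses $K_j$.

**Claim 3.** *If $j\notin J$, then every dominating set meets $K_j$.*

**Proof.** Otherwise there is an inclusionwise minimal set $I\subseteq V\setminus K_j$ that contains a neighbor of each node of $K_j$. Every $u\in I$ has a neighbor $p_u\in K_j$ adjacent to no other node of $I$. Two adjacent nodes $u,v\in I$ would give the hole $u,v,p_v,p_u$. So $I$ is independent. A maximal independent set containing $I$ is dominating and misses $K_j$, a contradiction. ♦

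Consider the vectors $z\in\mathbb Z^m_+$ that vanish outside $J$ and satisfy $\ell_z\ge\mu$ on $P_{ID}(G)$. The zero vector is one of them. For an independent dominating set $S$,

$$\ell_z(x^S)=w(S)-\sum_{j:\,S\cap K_j=\emptyset}z_j. \tag{5}$$

So there are finitely many such vectors, and we choose a componentwise maximal one.

Let $j\in J$. The values in (5) are integers, and $z_j$ cannot be increased by one. Hence there is an independent dominating set $S_j$ that misses $K_j$ and has $\ell_z(x^{S_j})=\mu$. Let $\bar x$ be the average of $x^{S_0}$ and the vectors $x^{S_j}$, $j\in J$. Then

$$\ell_z(\bar x)=\mu,\qquad \bar x(K_j)<1\ \text{ for }j\in J,\qquad \bar x(K_j)=1\ \text{ for }j\notin J.$$

Let $D$ be a dominating set with $|D\cap K_j|=1$ for all $j\notin J$. For small $\varepsilon>0$, the point $y=(1-\varepsilon)\bar x+\varepsilon x^D$ lies in $P_D(G)$ and satisfies (3). By Corollary 2.2 it lies in $P_{ID}(G)$. Therefore $\ell_z(y)\ge\mu$, which gives $\ell_z(x^D)\ge\mu$.

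Finally, raise all $z_j$ with $j\notin J$ to a common integer $M$. This does not change $\ell_z(x^D)$ for the sets just considered. By Claim 3, it increases $\ell_z(x^D)$ by at least $M$ for every other dominating set. For large $M$, the inner minimum in (4) is thus at least $\mu$. □

**Corollary 4.2.** *Let $G$ be chordal. If $Ax\ge b$ is a totally dual integral system describing $P_D(G)$, then adding (3) to it gives a totally dual integral system describing $P_{ID}(G)$.*

**Proof.** The enlarged system describes $P_{ID}(G)$ by Corollary 2.2. Given $w\in\mathbb Z^V$, let $z$ attain (4). Let $y$ be an integer optimal dual solution for minimizing $(w+\sum_jz_jx^{K_j})\,x$ subject to $Ax\ge b$. Then $(y,z)$ is an integer dual solution for minimizing $wx$ over the enlarged system. Its value $yb-\sum_jz_j$ is optimal by Theorem 4.1. □

**Corollary 4.3.** *Let $\mathcal G$ be a class of chordal graphs on which a minimum weight dominating set can be found in polynomial time for nonnegative weights. Then the MWIDSP is polynomially solvable on $\mathcal G$, for weights of arbitrary sign.*

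**Proof.** To optimize over $P_D(G)$, replace the negative weights by zero, solve the resulting problem, and add all nodes of negative weight to the solution. By the polynomial equivalence of optimization and separation for rational polyhedra [15], we can then separate over $P_D(G)$ in polynomial time. The at most $|V|$ inequalities (3) can be checked directly. By Corollary 2.2, we can separate over $P_{ID}(G)$, and hence optimize over it. □

Unless P = NP, chordality cannot be dropped here. Take any graph and attach a pendant node to each of its nodes. For nonnegative weights, a lightest dominating set consists of the lighter end of each new edge. On the other hand, with weight $1$ on the new nodes and $0$ elsewhere, the MWIDSP is the maximum independent set problem in the original graph.

## 5. Pendant operation

In this section we give a converse to Corollary 2.2 that involves only the three polytopes in (1). For $U\subseteq V$, let $G^U$ be obtained from $G$ by attaching a new pendant node $v'$ to each node $v\notin U$.

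**Theorem 5.1.** (i) *$G$ is chordal if and only if $G^U$ satisfies (1) for every $U\subseteq V$.*

(ii) *An independent set $U_0$ is admissible in $G$ if and only if $G^U$ satisfies (1) for every $U\subseteq U_0$.*

**Proof.** The nodes of $U$ and the new nodes form a test set of $G^U$. This test set is admissible whenever $U$ is admissible in $G$. So Corollary 2.2 gives both forward implications.

Suppose that $G$ is not chordal in (i), or that $U_0$ is not admissible in (ii). Then case (i) or (ii) of Lemma 3.4 applies, with $\mathcal C$ the family of singletons of a set $U$ of one or two nodes. For (ii) we can take $U\subseteq U_0$. Let $x$ be the point given by that lemma, and extend it to a point $\hat x$ on $G^U$ by $\hat x(v')=1-x(v)$.

This extension is an affine map. It sends $x^D$ to the incidence vector of $D\cup\{v':v\notin D\cup U\}$. That set is independent if $D$ is, and it dominates $G^U$ if $D$ touches every member of $\mathcal C$. Hence $\hat x\in P_I(G^U)\cap P_D(G^U)$. However, the projection of $P_{ID}(G^U)$ onto $\mathbb R^V$ lies in $P_{ID}(G,\mathcal C)$, which does not contain $x$. So $G^U$ violates (1). □

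By (i) and Corollary 2.2, the chordal graphs form the largest class that is closed under attaching pendant nodes and in which (1) always holds.

To illustrate the role of parity, take $G=C_n$ with $n\ge 4$ and $U=\{1\}$. The proof above shows that $G^U$ satisfies (1) when $n$ is odd and violates it when $n$ is even. For the cycles themselves we have the following.

**Proposition 5.2.** *$C_n$ satisfies (1) if and only if $n\in\{3,4,5,7\}$.*

**Proof.** The graph $C_3$ is chordal. For $n\in\{4,5,7\}$, the minimum size $\lceil n/3\rceil$ of a dominating set equals the maximum size $\lfloor n/2\rfloor$ of an independent set. So every point of $P_I(C_n)\cap P_D(C_n)$ is a convex combination of incidence vectors of maximum independent sets, and these sets are dominating.

For even $n\ge6$, take $\mathcal C=\{\{1\}\}$ in Lemma 3.4. The set $A$ splits into the dominating sets

$$\{2\}\cup\{5,7,\dots,n-1\}\quad\text{and}\quad\{3\}\cup\{4,6,\dots,n\}.$$

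For odd $n\ge9$, take $\mathcal C=\{\{1\},\{n-2\}\}$. Now $A$ splits into the dominating sets

$$\{2,n-1\}\cup\{5,7,\dots,n-4\}\quad\text{and}\quad\{3,n\}\cup\{4,6,\dots,n-3\}.$$

In both cases $\frac12x^A\in P_I(C_n)\cap P_D(C_n)$. By Lemma 3.4 this point is not in $P_{ID}(C_n,\mathcal C)$, and hence not in $P_{ID}(C_n)$. □

## References

[1] J. Ahn, T. Eagling-Vose, F. Lucke, D. Manlove, F. Mendoza Granada, D. Paulusma, Optimal b-colourings and fall colourings in $H$-free graphs, arXiv:2603.26214, 2026.

[2] M. Baïou, F. Barahona, The dominating set polytope via facility location, IBM Research Report RC25455, 2014.

[3] C. Berge, Hypergraphs: Combinatorics of Finite Sets, North-Holland, 1989.

[4] A. Berry, J.-P. Bordat, P. Heggernes, G. Simonet, Y. Villanger, A wide-range algorithm for minimal triangulation from an arbitrary ordering, J. Algorithms 58 (2006) 33–66.

[5] M. Bouchakour, T.M. Contenza, C.W. Lee, A.R. Mahjoub, On the dominating set polytope, European J. Combin. 29 (2008) 652–661.

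[6] M. Bouchakour, A.R. Mahjoub, One-node cutsets and the dominating set polytope, Discrete Math. 165–166 (1997) 101–123.

[7] G.J. Chang, The weighted independent domination problem is NP-complete for chordal graphs, Discrete Appl. Math. 143 (2004) 351–352.

[8] V. Chvátal, On certain polytopes associated with graphs, J. Combin. Theory Ser. B 18 (1975) 138–154.

[9] T.M. Contenza, Some results on the dominating set polytope, Ph.D. Dissertation, University of Kentucky, 2000.

[10] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and their Applications, Gordon and Breach, 1970, pp. 69–87.

[11] M. Farber, Independent domination in chordal graphs, Oper. Res. Lett. 1 (1982) 134–138.

[12] M. Farber, Domination, independent domination, and duality in strongly chordal graphs, Discrete Appl. Math. 7 (1984) 115–130.

[13] A. Frank, A weighted matroid intersection algorithm, J. Algorithms 2 (1981) 328–336.

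[14] F. Gavril, The intersection graphs of subtrees in trees are exactly the chordal graphs, J. Combin. Theory Ser. B 16 (1974) 47–56.

[15] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[16] V. Lozin, D. Malyshev, R. Mosca, V. Zamaraev, More results on weighted independent domination, Theoret. Comput. Sci. 700 (2017) 63–74.

[17] J. Lyle, N. Drake, R. Laskar, Independent domatic partitioning or fall coloring of strongly chordal graphs, Congr. Numer. 172 (2005) 149–159.

[18] A.R. Mahjoub, J. Mailfert, On the independent dominating set polytope, European J. Combin. 27 (2006) 601–616.

[19] C. Mitillos, Topics in graph fall-coloring, Ph.D. Dissertation, Illinois Institute of Technology, 2016.

[20] D.J. Rose, R.E. Tarjan, G.S. Lueker, Algorithmic aspects of vertex elimination on graphs, SIAM J. Comput. 5 (1976) 266–283.

[21] A. Silva, Graphs with small fall-spectrum, Discrete Appl. Math. 254 (2019) 183–188.
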